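# The computational limit of model-fitting in the presence of outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study goodness-of-fit testing for an exponential family on a finite alphabet when a fraction ϵ of the observations are outliers, drawn from a law within Kullback-Leibler divergence B of the clean law. With unlimited computation, every distribution at total variation distance more than ϵ from the family can be rejected, whatever the value of B. We determine what can be done in polynomial time when ϵ and B are fixed and the family is part of the input. Assuming NP ⊄ BPP, the smallest distance at which rejection can be guaranteed lies between R(ϵB) and R(ϵB) + log(1/(1−ϵ)), for an explicit function R that increases from 0 to 1. A linear program attains the upper bound. Under the same assumption, the product ϵB also governs every fixed non-decomposable hierarchical log-linear model with unrestricted numbers of levels: for ϵ ≤ 1/2 and B ≥ 1 the smallest distance is 1 − exp(−Θ(ϵB)).**

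## I. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. observations with law $\mu$ on an alphabet $\mathsf Z$ of size $N$, and let $\Gamma^n$ be their type. The classical test of fit to an exponential family $\mathcal E=\{\pi_\theta\}$ thresholds the divergence $\inf_\theta D(\Gamma^n\|\pi_\theta)$. Unnikrishnan [1] studied this test when the data contain outliers, so that $\mu=(1-\epsilon)\pi_\theta+\epsilon\xi$ as in Huber's model [2]. He proposed raising the threshold by an amount depending on $\delta_\theta=(\min_z\pi_\theta(z))^{-1}$, and asked for bounds free of this quantity.

The underlying question is how much power a test must give up in order to tolerate outliers. If computation is free, it gives up very little. A minimum total variation test [3] tolerates every $\xi$ and rejects everything farther than $\epsilon$ from $\mathcal E$. That test solves a nonconvex problem. The divergence test solves a convex one, but its threshold must grow with the improbability of the outliers.

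In this paper we show that this sensitivity is shared by all efficient tests, and we compute it. We measure the improbability of the outliers by a bound $D(\xi\|\pi_\theta)\le B$, which always holds with $B=\log\delta_\theta$. Throughout, $\epsilon$ and $B$ are fixed and the lower bounds assume NP ⊄ BPP. Theorem III.2 identifies the best polynomial-time guarantee over all exponential families, up to an additive $\log\frac1{1-\epsilon}$, as an explicit function of $\epsilon B$. Theorem III.4 shows that the same dependence, up to a constant in the exponent, occurs in each non-decomposable model for contingency tables. The simplest of these is the model of no three-factor interaction.

The sample size of tolerant tests is studied in [4], and the smallest $\epsilon$ that explains $\mu$ is the mixture index of fit of [5]. Efficient robust estimators for exponential families are known under moment and conditioning assumptions [6], [7]. Lower bounds in robust statistics mostly concern statistical query algorithms [8] or rest on small-set expansion hypotheses [9], [10]. Fitting real linear equations with outliers is NP-hard [11], [12], and so is checking the consistency of integer marginal tables for any fixed non-decomposable model [13]. We know of no earlier matching upper and lower bounds for the polynomial-time problem considered here.

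Our reductions start from smooth label cover and use the decoding argument of [14], [15]. The second reduction also uses Fourier analysis of long codes in the manner of [16]. It amplifies its gap by bounding a norm one coordinate at a time, an idea that we take from [17].

Section II states the problem, Section III gives the results, and Section IV concludes. We write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$, $|g|=\sum_zg(z)$ for $g\ge0$, and $d_{\rm TV}(\mu,\nu)=1-\sum_z\min(\mu(z),\nu(z))$. Logarithms are natural.

## II. Problem Setup

An exponential family

$$\mathcal E=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta(z)\propto\pi(z)\exp(\theta^T\psi(z)),$$

is specified by listing the rational values $\pi(z)>0$ and $\psi(z)$. For constants $0<\epsilon<1$, $B>0$ and $0<\rho\le1$ we test

$$\mathcal H_0^{\epsilon,B}:\ \mu=(1-\epsilon)\pi_\theta+\epsilon\xi\ \text{ for some }\theta,\xi\text{ with }D(\xi\|\pi_\theta)\le B$$

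against

$$\mathcal H_1^\rho:\ \inf_\theta d_{\rm TV}(\mu,\pi_\theta)\ge\rho .$$

A test receives $\mathcal E$, draws observations from $\mu$, and must have error probability at most $1/3$ under each hypothesis. It is *efficient* if it runs in randomized time polynomial in the length of the description of $\mathcal E$.

Let $\rho^*(\epsilon,B)$ be the infimum of those $\rho$ for which one efficient test succeeds for all families. Without the efficiency requirement the infimum is at most $\epsilon$. Indeed, $O(N)$ observations make $d_{\rm TV}(\Gamma^n,\mu)$ smaller than any given constant with high probability, and we can threshold $\inf_\theta d_{\rm TV}(\Gamma^n,\pi_\theta)$.

## III. Computational analysis

The answer is expressed through the function

$$R(t):=\sup_{0<P<1}\left\{P-\frac{Pe^{-t/P}}{1-P+Pe^{-t/P}}\right\},\qquad t\ge0. \tag{1}$$

The expression in braces has $t$-derivative in $[0,1]$, so $R$ is nondecreasing and 1-Lipschitz. Also $R(t)\le1-e^{-t}$. Elementary estimates give $R(t)\sim t$ as $t\to0$ and $1-R(t)\sim2e^{-t/2}$ as $t\to\infty$.

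A *minorant* of $\mu$ is a positive multiple $g$ of a member of $\mathcal E$ such that $g\le\mu$. Its *mass* is $|g|$ and its *cost* is $\langle\mu,\log(\mu/g)\rangle$. Put $t_1:=\epsilon B+\log\frac1{1-\epsilon}$.

**Lemma III.1.**

(i) *Under $\mathcal H_0^{\epsilon,B}$, the distribution $\mu$ has a minorant of cost at most $t_1$.*

(ii) *If $\mu$ is any distribution and $g=\mu e^{-f}$ with $f\ge0$ and $\langle\mu,f\rangle\le t$, then $|g|\ge e^{-t}$ and $d_{\rm TV}(\mu,g/|g|)\le R(t)$.*

(iii) *If $\mu$ has a minorant of mass $1-\epsilon'$ and cost $t$, where $\epsilon'\le\epsilon$ and $t+\epsilon'\log(1/\epsilon')\le\epsilon B$, then $\mu$ satisfies $\mathcal H_0^{\epsilon,B}$.*

*Proof:* (i) Take $g=(1-\epsilon)\pi_\theta$. By convexity, $D(\mu\|\pi_\theta)\le\epsilon B$.

(ii) The first claim is Jensen's inequality. If $\mu(A)=P\in(0,1)$, then $g(A)\ge Pe^{-t/P}$ by Jensen's inequality and $g(A^c)\le1-P$. Hence $\mu(A)-g(A)/|g|\le R(t)$.

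(iii) The case $\epsilon'=0$ is trivial. Otherwise let $\pi_\theta=g/|g|$, $\xi'=(\mu-g)/\epsilon'$ and $\xi=(\epsilon'/\epsilon)\xi'+(1-\epsilon'/\epsilon)\pi_\theta$. Then $\mu=(1-\epsilon)\pi_\theta+\epsilon\xi$ and

$$\epsilon D(\xi\|\pi_\theta)\le\epsilon'D(\xi'\|\pi_\theta)\le\sum_z(\mu-g)\log\frac{\mu}{\epsilon'g}\le t+\epsilon'\log\frac1{\epsilon'}.\qquad\blacksquare$$

Minimizing the cost of a minorant is a linear program in $\log g$, so parts (i) and (ii) suggest a test. Our main result, proved in the appendix, is that no efficient test does appreciably better.

**Theorem III.2.** *Fix $0<\epsilon<1$ and $B>0$.*

(i) *For every $\rho>R(t_1)$ there is an efficient test that uses $O(N\log N)$ observations and a constant number of linear programs.*

(ii) *For every $\rho<R(\epsilon B)$ it is NP-hard to distinguish $\mathcal H_0^{\epsilon,B}$ from $\mathcal H_1^\rho$, even when $\mu$ is given explicitly and $\delta_\theta=O(N)$ under the null hypothesis.*

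*Consequently, if NP ⊄ BPP,*

$$R(\epsilon B)\ \le\ \rho^*(\epsilon,B)\ \le\ R(\epsilon B)+\log\frac1{1-\epsilon}.$$

In particular, $\rho^*(\epsilon,t/\epsilon)\to R(t)$ as $\epsilon\to0$, while the distance attainable with unlimited computation tends to zero.

The mixture index of fit [5] is one minus the largest mass of a minorant. The same proof gives the limit for this index.

**Corollary III.3.** *Fix $\epsilon$, $B$ and $\eta>0$, and let $\mu$ be given explicitly. Under $\mathcal H_0^{\epsilon,B}$, a minorant of mass at least $(1-\epsilon)e^{-\epsilon B}-\eta$ can be found in polynomial time. It is NP-hard to distinguish $\mathcal H_0^{\epsilon,B}$ from the case in which every minorant has mass at most $e^{-\epsilon B}+\eta$.*

### A. Contingency tables

The families in Theorem III.2(ii) are built for the reduction. We now fix a classical model and let only the table vary.

Let $\Delta$ be a simplicial complex whose vertices are finitely many categorical variables. The hierarchical log-linear model $\mathcal E_\Delta$ consists of the positive distributions of the form $\prod_{F\in\Delta}\phi_F(z_F)$. It is *decomposable* if the graph of $\Delta$ is chordal and every clique of that graph is a face [18]. Define $\rho^*_\Delta(\epsilon,B)$ like $\rho^*(\epsilon,B)$, using only the families $\mathcal E_\Delta$, with arbitrary numbers of levels for the variables.

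**Theorem III.4.** *Suppose that $\Delta$ is not decomposable and that NP ⊄ BPP. There is $c_\Delta>0$ such that, for all $0<\epsilon<1$ and $B>0$,*

$$1-e^{-c_\Delta\epsilon B}\ \le\ \rho^*_\Delta(\epsilon,B)\ \le\ 1-(1-\epsilon)e^{-\epsilon B}.$$

*In particular, $c_\Delta\epsilon B\le-\log(1-\rho_\Delta^*)\le3\epsilon B$ when $\epsilon\le1/2$ and $B\ge1$.*

The theorem covers the graphical model of every non-chordal graph. The constant given by our proof is very small.

### B. Implications of the results

*1) The role of $\delta_\theta$:* Since $D(\xi\|\pi_\theta)\le\log\delta_\theta$, a known bound on $\delta_\theta$ yields an efficient test whose guarantee depends on it only logarithmically. Some such dependence is unavoidable if NP ⊄ BPP. As $R(t)\to1$, for every $\epsilon>0$ and $\rho<1$ no efficient test separates the unrestricted $\epsilon$-contamination class from $\mathcal H_1^\rho$ for all families.

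*2) Fitting the model:* Under the null hypothesis, the test of Theorem III.2(i) also returns a member of $\mathcal E$ within distance $\rho$ of $\mu$. Conversely, an efficient estimator gives an efficient test, because the distance from its output to $\mu$ can be estimated from fresh observations. Both theorems therefore apply to estimation within the family.

### C. Choice of goodness-of-fit statistic

When $\Gamma^n$ has full support, the least cost of one of its minorants is

$$\inf_\theta\Big\{D(\Gamma^n\|\pi_\theta)+\log\max_z\frac{\pi_\theta(z)}{\Gamma^n(z)}\Big\}.$$

This is the divergence statistic of [1] with one added term, which uses the fact that outliers can only add mass. The term matters when $\epsilon B$ is small. A divergence of at most $\epsilon B$ certifies only the distance $\sqrt{\epsilon B/2}$, by Pinsker's inequality, whereas $R(t_1)\le t_1$.

## IV. Conclusion and future work

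Assuming NP ⊄ BPP, the power of efficient outlier-tolerant tests is governed by the product of the fraction of outliers and their divergence from the model. For general exponential families we have found this dependence up to an additive $\log\frac1{1-\epsilon}$, together with a test that attains it. For each non-decomposable hierarchical model we have found it up to a constant in the exponent.

Our lower bounds are worst-case statements for fixed $\epsilon$ and $B$. We have not shown that $\log\delta_\theta$ is the sharp dependence when only $\delta_\theta$ is bounded, which would require $\epsilon$ of order $1/\log N$. We also do not know whether $R$ is the exact limit for any fixed hierarchical model.

## Appendix

### A. Proof of Theorem III.2(i)

Fix a small $\eta>0$. Take $J$ independent batches, each of $n=CN\log N$ observations. For a batch with type $\Gamma$, let $\tilde\Gamma=\Gamma+\eta/N$ and solve the linear program

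$$T=\min\big\{\langle\Gamma,f\rangle:\ f=\log(\tilde\Gamma/\pi)-\theta_0-\theta^T\psi\ge0\big\}$$

over $\theta_0\in\mathbb R$ and $\theta$. Accept if $T\le\tau:=t_1+4\eta$ in some batch. Rounding the logarithms changes $T$ by an arbitrarily small amount, which we ignore.

For $C$ large in terms of $J$ and $\eta$, with probability at least $0.9$ every batch satisfies

$$\mu\le(1+\eta)\tilde\Gamma,\qquad D(\Gamma\|\mu)\le\eta,\qquad d_{\rm TV}(\Gamma,\mu)\le\eta.$$

The first inequality follows from Chernoff's bound, applied to the symbols with $\mu(z)\ge\eta/N$. The others follow from $\mathsf ED(\Gamma\|\mu)\le N/n$ and the inequalities of Markov and Pinsker.

Under the null hypothesis let $g$ be the minorant of Lemma III.1(i). Then $f=\log((1+\eta)\tilde\Gamma/g)$ is feasible. Since $\langle\Gamma,\log(\tilde\Gamma/\Gamma)\rangle\le\eta$,

$$T\le3\eta+\langle\Gamma,\log(\mu/g)\rangle.$$

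The last term is nonnegative with mean at most $t_1$. It is therefore at most $t_1+\eta$ with probability at least $\eta/(t_1+\eta)$. For large $J$ this happens in some batch with probability at least $0.9$, and the test accepts.

Conversely, suppose that a batch accepts with minimizer $f$, and let $\hat\pi\in\mathcal E$ be proportional to $\tilde\Gamma e^{-f}$. Apply Lemma III.1(ii) to $\Gamma e^{-f}$. Replacing $\Gamma e^{-f}$ by $\tilde\Gamma e^{-f}$ adds mass at most $\eta$ to a measure of mass at least $e^{-\tau}$. Hence $d_{\rm TV}(\mu,\hat\pi)\le\eta+R(\tau)+\eta e^\tau$, which is less than $\rho$ for small $\eta$. ■

The algorithm in Corollary III.3 is the same program with $\mu$ in place of both $\Gamma$ and $\tilde\Gamma$. Its guarantee follows from Lemma III.1(i) and (ii).

### B. Smooth label cover

An instance consists of a regular graph $(V,E)$ and maps $\varphi_{ev}:[K]\to[K']$, one for each edge $e$ and endpoint $v$. A labeling $a:V\to[K]$ satisfies $e=uv$ if $\varphi_{eu}(a(u))=\varphi_{ev}(a(v))$. We use the following result of [14], as stated in [15, Thm 2.1].

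**Theorem A.1.** *For all $\zeta,\varsigma>0$ there are constants $K$, $K'$, and a constant $h$ depending only on $\zeta$, for which it is NP-hard to distinguish instances with a labeling satisfying every edge (YES) from those in which every labeling satisfies less than a $\zeta$ fraction (NO). The instances have these properties:*

- *For each $v$ and $a\ne a'$, at most a $\varsigma$ fraction of the edges at $v$ have $\varphi_{ev}(a)=\varphi_{ev}(a')$ (smoothness).*
- *Every fiber of every $\varphi_{ev}$ has at most $h$ elements.*
- *Every set of $\gamma|V|$ vertices spans at least $(\gamma^2/2)|E|$ edges.*

We may assume that instances are as large as needed. For a vector $w$ indexed by $[K]$, with entries in $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$, let $\varphi_{ev}w$ be the vector of its sums over the fibers. Put $\mathcal L_\beta(w)=\{a:|w_a|\ge\beta\}$, where $|\cdot|$ is the distance to zero. The next lemma is the decoding step of [14], [15].

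**Lemma A.2.** *Let $e=uv$. Suppose that $|w_a|\ge4\beta$ for some $a$, that every entry of $\varphi_{eu}w-\varphi_{ev}w'$ has size at most $\beta$, and that $\varphi_{eu}$ and $\varphi_{ev}$ are injective on $\mathcal L_{\beta/h}(w)$ and $\mathcal L_{\beta/h}(w')$ respectively. Then some pair in $\mathcal L_\beta(w)\times\mathcal L_\beta(w')$ satisfies $e$.*

*Proof:* The other entries in the fiber of $a$ total less than $\beta$ in size. So the corresponding fiber sums of $w$ and $w'$ have sizes at least $3\beta$ and $2\beta$. In the latter sum at most one term has size $\beta/h$ or more, and the rest total less than $\beta$. One term therefore has size at least $\beta$. ■

### C. Proof of Theorem III.2(ii) and Corollary III.3

Choose rational $P\in(0,1)$ and $m>0$ such that

$$Pm<\epsilon B,\qquad P-\frac{Pe^{-m}}{1-P+Pe^{-m}}>\rho. \tag{2}$$

We then choose positive rational constants $\gamma,p_1,p_2,\zeta,\varsigma$ in this order, each sufficiently small, with $p_2\le p_1\le1/2$. Put $p_0=p_1$, $(m_0,m_1,m_2)=(0,m,2m)$ and $b_c=m_c/p_c$.

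*Construction.* The symbols are triples $(v,c,x)\in V\times\{0,1,2\}\times\{0,1\}^K$. Under $\mu$, the vertex $v$ is uniform and the class $c$ is independent of it, with probabilities $(1-P-\gamma,P,\gamma)$. Given these, the coordinates of $x$ are i.i.d. Bernoulli$(p_c)$.

Let $\mathcal W$ be the affine space of arrays $w=(w_v)_{v\in V}$, $w_v\in\mathbb R^K$, such that

$$\sum_aw_{v,a}=1\ \text{ for all }v,\qquad\varphi_{eu}w_u=\varphi_{ev}w_v\ \text{ for all }e=uv.$$

The family is

$$\pi_w=\mu e^{-f_w}/Z_w,\qquad f_w(v,c,x)=b_c\sum_aw_{v,a}x_a,\qquad w\in\mathcal W,$$

where $Z_w$ is the normalizing constant.

By linear programming we find a nonnegative point of $\mathcal W$ and use it to define the base measure. If there is no such point, the instance is a NO instance. Rounding the base measure to rationals changes each $\pi_w$ by a factor $1+O(1/N)$, which the strict inequalities below absorb.

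*YES case.* Let $w_v$ be the indicator vector of the label of $v$. Then $\mu e^{-f_w}$ is a minorant of mass at least $1-p_1$ and cost $Pm+2\gamma m$. Lemma III.1(iii) applies when $\gamma$ and $p_1$ are small. Since $f_w$ is bounded by a constant, $\delta_\theta=O(N)$.

*NO case.* Fix any $w\in\mathcal W$. We will show that either class 2 absorbs almost all of $\pi_w$, or $f_w$ is nearly constant on class 1. For $c=1,2$ let

$$\Lambda_c(y)=\log(1-p_c+p_ce^{-b_cy})+m_cy\ge0,\qquad F_c(v)=\sum_a\Lambda_c(w_{v,a}).$$

Then $\mathsf E_\mu[e^{-f_w}\mid v,c]=e^{-m_c+F_c(v)}$. Moreover, $\Lambda_c(0)=0$ and

$$\Lambda_c'(y)=m_c\Big(1-\frac1{p_c+(1-p_c)e^{b_cy}}\Big).$$

The bracket has the sign of $y$, and its size increases as $p_c$ decreases and $b_c$ increases. Hence $\Lambda_2\ge2\Lambda_1$. With $Y=\mathsf E_ve^{F_1(v)}\ge1$, we obtain

$$Z_w\ge\gamma e^{-2m}\mathsf E_ve^{F_2(v)}\ge\gamma e^{-2m}Y^2,\qquad\pi_w\{c\ne2\}\le\frac Y{Z_w}\le\frac{e^m}{\sqrt{\gamma Z_w}}.$$

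If $Z_w\ge e^{2m}\gamma^{-3}$, it follows that $d_{\rm TV}(\mu,\pi_w)\ge1-2\gamma>\rho$.

Assume therefore that $Z_w<e^{2m}\gamma^{-3}$. By Markov's inequality, all but a $\gamma$ fraction of the vertices have

$$F_2(v)\le C:=4m+5\log(1/\gamma).$$

Call these vertices *bounded*. Since $\Lambda_2''(y)\ge b_2^2p_2(1-p_2)e^{-b_2|y|}$, we have

$$\Lambda_2(y)\ge\frac m6\min(b_2y^2,1/b_2). \tag{3}$$

Put $\beta=1/(4b_2)$ and $\ell=96Cb_2/m$. By (3), a bounded vertex has $|\mathcal L_\beta(w_v)|\le\ell$ and $|\mathcal L_{\beta/h}(w_v)|\le h^2\ell$.

Let $S$ be the set of bounded vertices with $\max_a|w_{v,a}|\ge4\beta$. Suppose that $|S|\ge\gamma|V|$. At least a $\gamma^2/2$ fraction of the edges then lie inside $S$. By smoothness, the injectivity required in Lemma A.2 fails on at most $2\varsigma h^4\ell^2|E|\le(\gamma^2/4)|E|$ of them. Choosing labels uniformly from the lists $\mathcal L_\beta(w_v)$ satisfies a fraction at least $\gamma^2/(4\ell^2)$ of the edges in expectation. This is impossible if $\zeta\le\gamma^2/(4\ell^2)$. Hence $|S|<\gamma|V|$.

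For a bounded vertex outside $S$, (3) gives $\|w_v\|_2^2\le6C/(mb_2)$. Given such a vertex and $c=1$, the variable $f_w$ has mean $m$ and variance at most

$$mb_1\|w_v\|_2^2\le6Cb_1/b_2\le\gamma^3,$$

provided that $p_2$ is small enough. By Chebyshev's inequality, the set $A=\{c=1,\ f_w\ge m-\gamma\}$ has $\mu(A)\ge P-3\gamma$. Also $Z_w\ge1-P-\gamma+Pe^{-m}$, because $F_1\ge0$. Thus

$$d_{\rm TV}(\mu,\pi_w)\ge\mu(A)-\pi_w(A)\ge P-3\gamma-\frac{Pe^{-m+\gamma}}{1-P-\gamma+Pe^{-m}}.$$

By (2), this exceeds $\rho$ for small $\gamma$. Finally, $\mu$ can be sampled in polynomial time with negligible error, so an efficient test would put NP inside BPP. This proves the theorem.

For Corollary III.3, replace (2) by the requirements that $m=\epsilon B$ up to a small rounding down and that $P$ be close to 1. A minorant has the form $s\mu e^{-f_w}$, and class 0 forces $s\le1$. In the first case above its mass is at most $2\gamma$. In the second it is at most

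$$\mu(A^c)+Pe^{-m+\gamma}\le1-P+3\gamma+Pe^{-m+\gamma},$$

which can be made smaller than $e^{-\epsilon B}+\eta$. ■

### D. Proof of Theorem III.4

The upper bound follows from Theorem III.2(i) and $R(t)\le1-e^{-t}$.

For the lower bound we encode label cover by equations on the $2\times2$ contrasts of an array with three columns. We show that in the NO case these equations have no approximate solution, even in matrices. We then embed them in a table for $\Delta$ and take a tensor power. The matrix statement is what makes the distance grow with the power.

#### 1) A system of rectangles

Let $L\ge1$ and $M>2L$ be integers, and identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. The columns are $0,1,2$. The rows are a symbol $o$ and all triples $(1,u,x)$, $(2,v,x')$ and $(e,x,x')$. Here $u,v\in V$, $e$ is an oriented edge, and $x,x'\in\mathbb Z_M^K$.

A *rectangle* $k=(r,r',j,j',b)$ consists of two rows, two columns and a target $b\in\{0,1\}$. To draw one, choose a uniform oriented edge $e=(u,v)$ and independent uniform $x,x'$, and apply one of these rules.

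| Rule | $r$ | $r'$ | $j,j'$ | $b$ |
|---|---|---|---|---|
| 1 | $(1,u,x)$ | $o$ | 0, 2 | 0 |
| 2 | $(e,x,x')$ | $(1,u,x)$ | 0, 1 | 0 |
| 3 | $(e,x,x')$ | $(2,v,x')$ | 0, 2 | 0 |
| 4 | $(e,x,x')$ | $(e,x+y,x')$ | 1, 2 | 0 |
| 5 | $(e,x,x')$ | $(e,x,x'+y)$ | 1, 2 | 0 |
| 6 | $(e,x,x')$ | $(e,x-\mathbf 1,x')$ | 1, 2 | 1 |
| 7 | $(e,x,x')$ | $(e,\,x+\tilde y\circ\varphi_{eu},\,x'+\tilde y\circ\varphi_{ev})$ | 1, 2 | 0 |

The coordinates of $y$ are independent. Each is uniform on $\{0,\dots,2L\}$ with probability $1/L$ and is zero otherwise, so it has mean 1. The vector $\tilde y$ is uniform on $\{0,\dots,2L\}^{K'}$.

A draw is *void* if $r=r'$, or if it uses rule 7 and some coordinate of $x$ or $x'$ is at least $M-2L$. Let $P_0$ be the law of $k$ under a uniformly chosen rule, conditioned on the draw not being void. The conditioning event has probability at least $4/7$.

Given a satisfying labeling $a$, define an array $\alpha$ as follows:

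- row $o$ is $(0,0,0)$;
- row $(1,u,x)$ is $(0,x_{a(u)},0)$;
- row $(2,v,x')$ is $(0,0,x'_{a(v)})$;
- row $(e,x,x')$ is $(0,x_{a(u)},x'_{a(v)})$.

The residual

$$\varrho_k=\alpha_{rj}-\alpha_{rj'}-\alpha_{r'j}+\alpha_{r'j'}-b$$

vanishes under rules 1, 2, 3 and 7. Under each of rules 4, 5 and 6 it is nonzero with probability at most $1/L$, and its mean absolute value is at most 2, including wrap-around. Hence

$$P_0\{\varrho_k\ne0\}\le1/L,\qquad\mathsf E_{P_0}|\varrho_k|\le2. \tag{4}$$

#### 2) Matrix solutions

Below, $\|\cdot\|_2$ and $\|\cdot\|_4$ are Schatten norms.

**Lemma A.3.** *There is an absolute constant $\kappa>0$ with the following property. Given $L$ and $s$, we can choose $\zeta,\varsigma,M$ so that in the NO case*

$$\mathsf E_{P_0}\operatorname{Re}\big[e^{i\vartheta b}T_k\big]\le1-\kappa,\qquad T_k:=\operatorname{Tr}(X_{rj'}^*X_{rj}X_{r'j}^*X_{r'j'}).$$

*This holds whenever $\cos\vartheta\le0$ and the $X_{rj}$ are block-diagonal matrices with common square blocks of size at most $s$ and $\|X_{rj}\|_4\le1$.*

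*Proof:* Put $\ell_k=1-\operatorname{Re}[e^{i\vartheta b}T_k]\ge0$, and suppose that $\mathsf E_{P_0}\ell_k<\kappa$. Under each rule, the non-void draws then contribute at most $7\kappa$ to the mean of $\ell_k$. All implied constants in this proof are absolute. We write $X\approx X'$ if $\mathsf E\|X-X'\|_2^2=O(\kappa)$.

*Step 1: reduction to unitaries.* Let $Q^r_{jj'}=X_{rj}^*X_{rj'}$. Take blockwise polar decompositions $X_{rj}=H_{rj}U_{rj}$, with $H_{rj}$ positive semidefinite and $U_{rj}$ unitary. Applying Cauchy-Schwarz to the two ways of splitting $T_k$ into adjacent pairs of factors shows that each of

$$\operatorname{Tr}(H_{rj}^2H_{rj'}^2),\qquad\operatorname{Tr}(H_{r'j}^2H_{r'j'}^2),\qquad\operatorname{Tr}(Q^r_{jj}Q^{r'}_{jj})$$

is at least $|T_k|^2\ge1-2\ell_k$. Consequently

$$\|H_{rj}^2-H_{rj'}^2\|_2^2,\quad\|H_{r'j}^2-H_{r'j'}^2\|_2^2,\quad\|Q^r_{jj}-Q^{r'}_{jj}\|_2^2\ \le\ 4\ell_k. \tag{5}$$

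Since $T_k=\operatorname{Tr}((Q^r_{jj'})^*Q^{r'}_{jj'})$, we also have

$$\|Q^r_{jj'}-e^{i\vartheta b}Q^{r'}_{jj'}\|_2^2\le2\ell_k. \tag{6}$$

Let $\sigma=Q^o_{00}$. Rule 1 gives $1\ge\|\sigma\|_2\ge1-14\kappa$. Rules 1–3 and (5) give $Q^r_{00}\approx\sigma$ for all three kinds of random row $r$.

For positive semidefinite $H,H'$ we have $\|HH'-H^2\|_2\le\|H'^2-H^2\|_2$. To see this, compare matrix entries between the eigenbases of $H$ and $H'$, using $\lambda|\lambda'-\lambda|\le|\lambda'^2-\lambda^2|$ for $\lambda,\lambda'\ge0$. With the unitaries $W^r_j=U_{r0}^*U_{rj}$, this inequality and (5) yield

$$Q^r_{jj'}=U_{rj}^*H_{rj}H_{rj'}U_{rj'}\approx U_{rj}^*H_{r0}^2U_{rj'}=(W_j^r)^*Q^r_{00}W^r_{j'}\approx(W^r_j)^*\sigma W^r_{j'}.$$

This is valid for all columns when $r=(e,x,x')$, for columns 0, 1 when $r=(1,u,x)$, and for columns 0, 2 when $r=(2,v,x')$.

Rules 2 and 3 with (6) now give

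$$\sigma W_1^{(e,x,x')}\approx\sigma W_1^{(1,u,x)},\qquad\sigma W_2^{(e,x,x')}\approx\sigma W_2^{(2,v,x')}.$$

Setting $A_u(x)=(W_1^{(1,u,x)})^*$ and $A'_v(x')=W_2^{(2,v,x')}$, we conclude that

$$Q_{12}^{(e,x,x')}\approx A_u(x)\,\sigma\,A'_v(x'). \tag{7}$$

*Step 2: Fourier analysis.* Expand

$$A_u(x)=\sum_w\hat A_u(w)e^{iw\cdot x},\qquad A'_v(x')=\sum_{w'}\hat A'_v(w')e^{-iw'\cdot x'},$$

where the frequencies have entries in $\frac{2\pi}M\mathbb Z\cap(-\pi,\pi]$. Index the blocks by $\iota$, and let $\|\cdot\|_{2,\iota}$ be the norm of block $\iota$. Define the measure

$$\nu(\iota,e,w,w')=\Pr(e)\,\|\hat A_u(w)\,\sigma\hat A'_v(w')\|_{2,\iota}^2.$$

By unitarity, summing over $w'$ gives $\Pr(e)\|\hat A_u(w)\sigma\|_{2,\iota}^2$, and symmetrically for the sum over $w$. Thus $\nu$ has total mass $\|\sigma\|_2^2$. Given $(\iota,u,w)$, the edge $e$ is uniform among the edges at $u$, and likewise at $v$.

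Take $M\ge KL/\kappa$, so that the restriction in rule 7 has probability $O(\kappa)$. Let $(y_1,y_2)$ be the shift of $(x,x')$ in any one of rules 4–7. The shifted row has the same law as the original row. So (6), (7) and Parseval's identity give

$$\int\Big(1-\operatorname{Re}\big[e^{i\vartheta b}\,\mathsf Ee^{iw\cdot y_1-iw'\cdot y_2}\big]\Big)d\nu=O(\kappa).$$

For small $\kappa$, all four integrands are at most $\sqrt\kappa$ on a set $G$ with $\nu(G)\ge3/4$.

The characteristic function $\phi_0$ of the uniform law on $\{0,\dots,2L\}$ satisfies $1-|\phi_0(t)|\ge c_0\min(1,L^2t^2)$ for $|t|\le\pi$, with an absolute constant $c_0>0$. A coordinate of $y$ has characteristic function $\phi=1-1/L+\phi_0/L$. Put

$$S(w)=\frac1L\sum_a\min(1,L^2w_a^2).$$

Then $|\prod_a\phi(w_a)|\le e^{-c_0S(w)}$. On $G$, rules 4 and 5 therefore force $S(w)$ and $S(w')$ to be $O(\sqrt\kappa)$, and in particular at most 1.

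We claim that on $G$ some $|w_a|\ge1/L$. A coordinate of $y$ has mean 1 and variance at most $2L$, so $|\phi(t)-e^{it}|\le Lt^2$. If the claim failed, we would have

$$\Big|\prod_a\phi(w_a)-e^{i\sum_aw_a}\Big|\le S(w).$$

Rule 4 would then give $e^{i\sum_aw_a}=1+O(\kappa^{1/4})$. Rule 6 gives $e^{i\vartheta}e^{-i\sum_aw_a}=1+O(\kappa^{1/4})$. For small $\kappa$ these contradict $\cos\vartheta\le0$.

Finally, if $\sqrt\kappa<c_0/16$, rule 7 forces every entry of $\varphi_{eu}w-\varphi_{ev}w'$ to have size at most $\beta:=1/(4L)$ modulo $2\pi$. This completes the choice of $\kappa$.

*Step 3: decoding.* If $S(w)\le1$, then $|\mathcal L_\beta(w)|\le16L$ and $|\mathcal L_{\beta/h}(w)|\le16h^2L$. By smoothness, the injectivity required in Lemma A.2 fails on a subset of $G$ of measure at most $2\varsigma(16h^2L)^2$. Choose $\varsigma$ to make this at most $1/4$. The lemma then applies on a set $G'\subset G$ with $\nu(G')\ge1/2$.

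Let $s_\iota$ be the size of block $\iota$. The numbers $\lambda_{u,\iota}(w)=\|\hat A_u(w)\|_{2,\iota}^2/s_\iota$ form a probability distribution in $w$. Define $\lambda'_{v,\iota}$ from $A'_v$ in the same way. We have

$$\nu(\iota,e,w,w')\le s^2\|\sigma\|_{2,\iota}^2\Pr(e)\,\lambda_{u,\iota}(w)\lambda'_{v,\iota}(w').$$

Hence for some block $\iota$, a random edge together with independent draws from $\lambda_{u,\iota}$ and $\lambda'_{v,\iota}$ lands in $G'$ with probability at least $1/(2s^2)$.

Let each vertex choose one of its two distributions by a fair coin, draw a frequency $w$ from it, and take a uniform label in $\mathcal L_\beta(w)$. The expected fraction of satisfied edges is at least $1/(8s^2(16L)^2)$. Choosing $\zeta$ below this value gives a contradiction. The constants are chosen in the order $\zeta,\varsigma,M$. ■

#### 3) The table

Since $\Delta$ is not decomposable, we can label the variables so that a set $I=\{1,\dots,q\}$, with $q\ge2$, and a disjoint set $I'$ satisfy:

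- (a) $I$ is a face, and no face containing $I$ meets $I'$;
- (b) for each $l\in I$ there is $l'\in I'$ such that $(I\setminus\{l\})\cup\{l'\}$ is a face;
- (c) $I'$ is connected in the graph of $\Delta$.

Indeed, if some clique is not a face, take a minimal such clique. Let $I'$ be one of its vertices and $I$ the rest. Otherwise there is a chordless cycle of length at least four. Let $I$ be one of its edges and $I'$ its remaining vertices. These are the two obstructions used in [13].

Fix a rational $\eta>0$, depending only on $q$, such that

$$(1+\eta)^{2^q}-1\le4^{-q}\kappa/2,\qquad\eta':=\operatorname{artanh}\eta\le1/4.$$

Choose an integer $m\ge\epsilon B$ and a rational $\lambda\le1$ with $\epsilon B/3\le\lambda m\le\epsilon B/2$. Let $P$ be the law that follows $P_0$ with probability $\lambda$ and rule 1 otherwise. We choose $L$ below, and apply Lemma A.3 with $s=2^m$.

The levels of variable 1 are the rows, those of variable 2 are the columns, and those of each variable in $I'$ are the rectangles in the support of $P$. All other variables are binary. For a rectangle $k$ and $\omega\in\{0,1\}^q$, define the cell $z(k,\omega)$ as follows:

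- $z_1$ is $r$ or $r'$, according as $\omega_1$ is 0 or 1;
- $z_2$ is $j$ or $j'$, according as $\omega_2$ is 0 or 1;
- $z_l=\omega_l$ for $3\le l\le q$;
- all variables in $I'$ equal $k$, and the remaining variables equal 0.

Write $b_k$ for the target of $k$ and $\chi(\omega)=(-1)^{\sum_l\omega_l}$. Define a distribution on these cells by

$$\mu_1(z(k,\omega))=P(k)2^{-q}\big(1+\eta b_k\chi(\omega)\big).$$

The power $\mu_m=\mu_1^{\otimes m}$ is again a table for $\Delta$, whose levels are $m$-tuples. Its number of cells $N$ is polynomial in the size of the instance. The reduction outputs

$$\mu=(1-1/N)\mu_m+N^{-2}.$$

#### 4) The YES case

For each $k$ with $\varrho_k\ne0$, choose one $\omega$ with $\chi(\omega)\varrho_k<0$, and multiply $\mu_1$ at that cell by $\exp(-2^q\eta'|\varrho_k|)$. Call the result $g_1$. By (4),

$$|g_1|\ge1-1/L,\qquad\langle\mu_1,\log(\mu_1/g_1)\rangle\le4\eta'\lambda\le\lambda.$$

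We show that $g_1$ factors over $\Delta$. Put $\Xi(z_I)=2^q\eta'\alpha_{z_1z_2}\mathbb I\{z_3=\dots=z_q=0\}$. For each $k$,

$$\sum_\omega\chi(\omega)\,(\log g_1-\Xi)(z(k,\omega))=2^q\eta'\big(b_k+\varrho_k-(\varrho_k+b_k)\big)=0.$$

By its Walsh expansion, $\log g_1-\Xi$ is therefore a sum of $q$ functions of $(k,\omega)$, of which the $l$th does not depend on $\omega_l$. The exponential of the $l$th function is a factor on the face given by (b). Set this factor to zero at arguments that occur in no cell $z(k,\omega)$.

Include also the factor $e^\Xi$ on $I$, indicators equating adjacent variables of $I'$, and indicators fixing the variables outside $I\cup I'$ at 0. By (c) and $q\ge2$, the product of all these factors equals $g_1$ on the cells $z(k,\omega)$ and vanishes elsewhere.

Thus $g_1^{\otimes m}$ factors over $\Delta$, and its nonzero factor values lie between $N^{-C}$ and $N^C$ for a constant $C$. Replace the zero values by $N^{-C'}$, for a large constant $C'$, and multiply the product by $1-1/N$. The result $g$ is positive and is at most $N^{-2}$ off the support of $\mu_m$. It is therefore a minorant of $\mu$, of mass at least $1-m/L-1/N$.

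Since $g\ge N^{-O(1)}$, convexity of the cost in $\mu$ bounds it by $\lambda m+O(N^{-1}\log N)$. For large $L$ and $N$, Lemma III.1(iii) shows that $\mu$ satisfies $\mathcal H_0^{\epsilon,B}$.

#### 5) The NO case

We recall the box norm [19, App. B]. Let $Y_\varepsilon$, $\varepsilon\in\{0,1\}^q$, be functions on a product of $q$ finite sets, and put

$$[(Y_\varepsilon)]=\mathsf E\prod_\varepsilon\mathcal C^{|\varepsilon|}Y_\varepsilon(y_1^{\varepsilon_1},\dots,y_q^{\varepsilon_q}),\qquad\|Y\|_\square^{2^q}=[(Y)_\varepsilon].$$

Here $\mathcal C$ is complex conjugation and the $y_l^0,y_l^1$ are independent and uniform. The Gowers-Cauchy-Schwarz inequality states that $|[(Y_\varepsilon)]|\le\prod_\varepsilon\|Y_\varepsilon\|_\square$. We also have $|\mathsf E\,Yf_1\cdots f_q|\le\|Y\|_\square$ whenever $|f_l|\le1$ and $f_l$ does not depend on $y_l$.

Fix $\pi_\theta\in\mathcal E_\Delta$ and consider the entire function

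$$\Phi(\tau)=\sum_{z:\,\mu_m(z)>0}\mu_m(z)\big(\pi_\theta(z)/\mu_m(z)\big)^\tau.$$

By Hölder's inequality, $|\Phi|\le1$ on the strip $0\le\operatorname{Re}\tau\le1$. Our aim is to bound $\Phi(1/2)$. We first bound $\Phi$ at purely imaginary $\tau$ for which $\vartheta:=i2^q\eta'\tau$ lies in $[\pi/2,3\pi/2]$.

Put

$$\Psi_k(\omega)=(1+\eta b_k\chi(\omega))\,e^{-\tau\eta'b_k\chi(\omega)}.$$

For $\mathbf k=(k_1,\dots,k_n)$, let $\Psi_{\mathbf k}$ be the tensor product of the $\Psi_{k_i}$. We view it as a function of $y_1,\dots,y_q\in\{0,1\}^n$, where $y_l$ collects the $l$th bits of the $n$ copies. Define $\Theta_0=1$ and

$$\Theta_n=\sup_{|f|\le1}\ \mathsf E_{\mathbf k\sim P^n}\big\|\Psi_{\mathbf k}\,f(z_I(\mathbf k,\cdot))\big\|_\square^{2^q}.$$

On the support of $\mu_m$, property (a) shows that the factors of $\pi_\theta^\tau$ on faces containing $I$ multiply to a unimodular function of $z_I$ alone. For fixed $\mathbf k$, every other factor is unimodular and does not depend on some $y_l$. Hence

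$$|\Phi(\tau)|^{2^q}\le\Theta_m. \tag{8}$$

We claim that

$$\Theta_n\le(1-4^{-q}\kappa\lambda/2)\,\Theta_{n-1},\qquad1\le n\le m. \tag{9}$$

Fix $f$ and write $\mathbf k=(k,\mathbf k')$. For each value $\mathsf a$ of $z_I$ in the first copy, put $Y_{\mathsf a}=\Psi_{\mathbf k'}f(\mathsf a,z_I(\mathbf k',\cdot))$. Expanding the first copy gives

$$\mathsf E_{\mathbf k}\|\Psi_{\mathbf k}f\|_\square^{2^q}=\mathsf E_{k,\omega^0,\omega^1}\Big\{\prod_\varepsilon\mathcal C^{|\varepsilon|}\Psi_k(\omega^\varepsilon)\cdot\mathsf E_{\mathbf k'}\big[(Y_{z_I(k,\omega^\varepsilon)})_\varepsilon\big]\Big\}, \tag{10}$$

where $\omega^0,\omega^1$ are uniform in $\{0,1\}^q$ and $\omega^\varepsilon=(\omega_l^{\varepsilon_l})_l$.

By the Gowers-Cauchy-Schwarz and Hölder inequalities, the inner expectation has modulus at most $\Theta_{n-1}$ for any choice of subscripts. The event $b_k=1$ has probability at most $\lambda$. Replacing the moduli of the $\Psi_k$ by 1 therefore changes (10) by at most $4^{-q}\kappa\lambda\Theta_{n-1}/2$. After this replacement, every term has real part at most $\Theta_{n-1}$.

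We improve this bound for the term $\omega^0=\mathbf 0$, $\omega^1=\mathbf 1$, which has probability $4^{-q}$ and phase $e^{i\vartheta b_k}$. Define block-diagonal matrices $X_{rj}$ whose blocks are indexed by $\mathbf k'$ and the pairs $(y_l^0,y_l^1)$, $l\ge3$. In a block whose index has probability $p$, the $(y_1,y_2)$ entry is

$$2^{1-n}\Big(\frac p{\Theta_{n-1}}\Big)^{1/4}\prod_{\varepsilon_3,\dots,\varepsilon_q}\mathcal C^{\varepsilon_3+\dots+\varepsilon_q}\,Y_{(r,j,\varepsilon_3,\dots,\varepsilon_q)}(y_1,y_2,y_3^{\varepsilon_3},\dots,y_q^{\varepsilon_q}).$$

Expanding the trace shows that the inner expectation in this term equals $\Theta_{n-1}T_k$. The same identity with $r=r'$ and $j=j'$ shows that $\|X_{rj}\|_4\le1$. The blocks have size $2^{n-1}$, so Lemma A.3 applies. Averaged over $k\sim P$, the real part of this term is therefore at most $(1-\lambda\kappa)\Theta_{n-1}$. This proves (9).

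By (8) and (9), $|\Phi|\le\exp(-8^{-q}\kappa\lambda m/2)$ on a segment of the boundary of the strip, and this segment depends only on $q$. Let $\varpi>0$ be its harmonic measure seen from $1/2$. The two-constants theorem [20] states that a bounded analytic function of modulus at most 1 on the strip, and at most $\delta$ on the segment, has modulus at most $\delta^\varpi$ at $1/2$. Thus

$$\Phi(1/2)\le e^{-c_1\lambda m},\qquad c_1=8^{-q}\kappa\varpi/2.$$

Since $\min(x,y)\le\sqrt{xy}$, for large $N$ we obtain

$$1-d_{\rm TV}(\mu,\pi_\theta)\le\Phi(1/2)+1/N\le e^{-c_1\epsilon B/4}.$$

This holds for every $\pi_\theta\in\mathcal E_\Delta$, and the theorem follows with $c_\Delta=c_1/4$. ■
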